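# One-Sided Expectation Propagation: Sharp Conditions for Gaussian Message Passing to Bound the Evidence

Claude

*Autonomous unpublished manuscript*

## Abstract

Expectation propagation (EP) returns an estimate $Z_{\rm EP}$ of the evidence $Z$ of a factor graph. Unlike the variational estimate, it has not been known to be a bound outside a few special cases. We give sharp conditions under which it is one. Consider a Gaussian prior with covariance $K$ and log-concave likelihoods whose logarithms have third derivatives of a common sign, such as step, probit, Poisson or stochastic-volatility likelihoods. We prove a master theorem showing that merging two attractive factors of this kind can only raise the EP objective. It follows that $Z_{\rm EP}\le Z$ when $K^{-1}$ has nonpositive off-diagonal entries, at every fixed point and on graphs with arbitrary cycles. We also prove the opposite inequality $Z_{\rm EP}\ge Z$ for standard EP when $K$ itself has nonpositive off-diagonal entries. Neither result restricts the dimension or the strength of the couplings. For Gaussian orthant probabilities, each sign condition is also necessary for its bound to hold at all prior means, and this gives an exact criterion for probit classification. As applications, EP never overestimates the evidence of autoregressive Poisson and volatility models, and never underestimates the probability of a TrueSkill ranking.

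## 1 Introduction

Message passing computes the normalising constant of a factor graph from local integrals. When these integrals leave the Gaussian family, expectation propagation (Minka, 2001) returns to it by matching means and variances. Its most common use is the latent Gaussian model

$$
Z=\int_{\mathbb R^n} f_0(x)\prod_{i=1}^n t_i(x_i)\,dx,\qquad f_0=\mathcal N(\mu,K),\quad K\succ0. \tag{1}
$$

Here the estimate $Z_{\rm EP}$ is often very accurate and is widely used for model selection (Kuss and Rasmussen, 2005; Nickisch and Rasmussen, 2008).

Each projection makes a local error, and little is known about how these errors combine. Herbrich et al. (2026), who introduce direct message approximation (DMA), bound the effect of one projected message on one marginal. They leave the accumulated error on cyclic graphs open. For EP, Raymond, Manoel and Opper (2014, Section 8) list a basic global question among the open problems: when is the EP free energy a bound? We answer this question for a large class of models, with conditions that are sharp.

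**Three obstacles to a bound.**

1. **No joint distribution.** The local beliefs of EP agree only in two moments. They need not be marginals of one density, so Jensen's inequality does not apply.
2. **No small parameter.** Expansions of $\log(Z/Z_{\rm EP})$ suggest its sign at weak coupling (Opper, Paquet and Winther, 2013), but do not determine it at strong coupling.
3. **Two sources of error.** Bounds for the Bethe approximation control the error due to cycles (Ruozzi, 2012). EP also makes projection errors, even on a tree.

**Our approach.** Moment matching handles the quadratic part of a log-factor exactly. The interaction of two factors is therefore governed by their residuals after quadratic regression. If both log-factors have nonnegative third derivative, these residuals are nonnegatively correlated under *every* distribution. This gives a one-variable inequality with no smallness assumption. We then identify the priors for which the exact message from the rest of the graph has a third derivative of known sign. Those are the priors for which the one-variable inequality can be iterated.

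**Contributions.**

1. **Master theorem and lower bound (Section 2).** For attractive factors with a common direction of skew, $Z_{\rm EP}\le Z$ at every fixed point on any graph (Theorem 2.5 and Corollary 2.6).
2. **Upper bound and sharpness (Section 3).** For negatively correlated priors, $Z_{\rm EP}\ge Z$ (Theorem 3.1). The two conditions on the prior are necessary as well as sufficient (Theorem 3.3). The skew condition cannot be dropped (Proposition 3.4).
3. **Applications (Section 4).** We treat count and volatility models, probit classification, winner and ranking probabilities, and Ising ferromagnets.

Section 5 discusses earlier work. Background and all proofs are in Appendices A and B.

## 2 The EP Evidence as a Lower Bound

**Notation.** A moment vector $\theta=(\theta_1,\dots,\theta_n)$ lists pairs $\theta_i=(m_i,v_i)$ with $v_i>0$. A density *has moments $\theta$* if its coordinates have these means and variances. We write $N_\theta$ for the product Gaussian with moments $\theta$, $\mathbb E_\theta$ for its expectation, and $H(\theta)=\sum_i\frac12\log(2\pi e v_i)$ for its entropy. The letter $Q$ denotes a *separable quadratic*, that is, a sum of polynomials of degree at most two in single coordinates. Thus $e^Q$ is a product of scalar Gaussian messages, possibly of negative precision.

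### 2.1 Definitions

**Definition 2.1 (EP fixed point).** Let $f_a\ge0$ be factors on $\mathbb R^n$ and let $Z=\int\prod_af_a$. Let $s_a=e^{Q_a}$, with $Q_a$ a separable quadratic in the variables of $f_a$. The family $(s_a)$ is a *fixed point* with moments $\theta$ and evidence $Z_{\rm EP}$ if $\prod_as_a=Z_{\rm EP}N_\theta$ and each $b_a=N_\theta f_a/s_a$ is a probability density with moments $\theta$.

The *standard graph* of (1) has the factors $f_0,t_1,\dots,t_n$. On it, Definition 2.1 is the usual EP with a full covariance matrix (Appendix A.3). Splitting $f_0$ into local factors gives fully factorised EP, whose graph generally has cycles.

**Definition 2.2 (Sites, skew and aligned factors).** Consider functions $t=e^\psi\mathbf 1_{(\ell,\infty)}$ with $\ell\in[-\infty,\infty)$ and $\psi\in C^1(\ell,\infty)$.

- Such a function is a *site* if $\psi$ is concave.
- It is *right-skewed* if $\psi'$ is convex. For smooth $\psi$ this means $\psi'''\ge0$. Its reflection $t(-x)$ is then *left-skewed*.
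- A factor is *aligned* if it equals $G(x)\prod_it_i(x_i)$, where the $t_i$ are right-skewed sites and $\log G$ is a quadratic polynomial with $\partial_i\partial_j\log G\ge0$ for $i\ne j$.
- An aligned factor is *regular* if each $t_i$ is positive on $\mathbb R$ and $(\log t_i)'$ is Lipschitz.

From now on the $t_i$ in (1) are sites. The prior is *attractive* if $(K^{-1})_{ij}\le0$ for all $i\ne j$. It is *repulsive* if $K_{ij}\le0$ for all $i\ne j$. The reflection $x\mapsto-x$ preserves $K$, so every result for right-skewed sites also holds when all likelihoods are reflections of such sites.

### 2.2 A Variational Form

For a factor $f$, define

$$
S_f(\theta)=\inf_Q\Big\{\log\int fe^Q-\mathbb E_\theta Q\Big\},\qquad C_f(\theta)=S_f(\theta)-H(\theta). \tag{2}
$$

The EP objective, or negative free energy, of a factor graph is

$$
\mathcal F(\theta)=H(\theta)+\sum_aC_{f_a}(\theta).
$$

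This is the usual EP energy (Minka, 2001; Opper and Winther, 2005) written in terms of moments. We need two supporting facts, proved in Appendices A.1 and B.4.

**Lemma 2.3.** At every fixed point, $\log Z_{\rm EP}=\mathcal F(\theta)$.

**Lemma 2.4.** The standard graph has a fixed point. Each of its fixed points satisfies $\log Z_{\rm EP}\ge\mathcal F(\theta)$ for all $\theta$ with $m_i>\ell_i$, where $(\ell_i,\infty)$ is the support of $t_i$. In particular, $Z_{\rm EP}$ is a well-defined number on the standard graph.

### 2.3 Master Theorem and Consequences

**Theorem 2.5 (Master theorem).** For all regular aligned factors $f,g$ and all $\theta$,

$$
C_{fg}(\theta)\ \ge\ C_f(\theta)+C_g(\theta).
$$

**Proof.** See Appendices B.1–B.3.

**Interpretation.** EP replaces $C_{fg}$ by $C_f+C_g$ each time it treats two factors separately. For aligned factors this replacement always errs in the same direction, however many variables the two factors share.

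**Corollary 2.6 (Lower bound on any graph).** Let all factors $f_a=G_a\prod_it_{a,i}$ be aligned, not necessarily regular, and let $\prod_aG_a$ be integrable. Then $\mathcal F(\theta)\le\log Z$ for every $\theta$. In particular, every fixed point satisfies

$$
Z_{\rm EP}\le Z .
$$

The bound on $\mathcal F$ holds for every $\theta$, so it does not depend on the convergence of any schedule.

For a density $\hat p$, write $\mathrm{ELBO}(\hat p)=\mathbb E_{\hat p}\log(f_0\prod_it_i/\hat p)$.

**Corollary 2.7 (Ordering of approximations).** Let (1) have an attractive prior and right-skewed sites. On the standard graph, for every multivariate Gaussian $\hat p$,

$$
\mathrm{ELBO}(\hat p)\le\log Z_{\rm EP}\le\log Z.
$$

If $f_0$ is split into aligned Gaussian factors, every fixed point of the resulting graph has evidence at most this $Z_{\rm EP}$.

Both corollaries are proved in Appendix B.5.

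## 3 The Upper Bound and Sharpness

This section concerns the standard graph. Proofs are in Appendices B.6–B.8.

### 3.1 Repulsive Priors

**Theorem 3.1 (Upper bound).** Let (1) have a repulsive prior and right-skewed sites. Then

$$
Z\le Z_{\rm EP}.
$$

Since $\mathrm{KL}(\hat p\,\|\,\text{posterior})=\log Z-\mathrm{ELBO}(\hat p)$, the theorem bounds the global error of any approximation $\hat p$ by $\log Z_{\rm EP}-\mathrm{ELBO}(\hat p)$. This applies however $\hat p$ was computed.

### 3.2 The Conditions on the Prior Are Necessary

In the *orthant model*, every site is the step $\mathbf 1_{(0,\infty)}$. Then $Z$ is a value of the multivariate normal distribution function.

**Proposition 3.2 (Two variables).** In the orthant model with $n=2$ and $K_{12}\ne0$, the difference $Z-Z_{\rm EP}$ is nonzero and has the sign of $K_{12}$, for every $\mu$.

**Theorem 3.3 (Characterisation).** Fix $K\succ0$ in the orthant model.

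1. $Z_{\rm EP}\le Z$ for every $\mu\in\mathbb R^n$ if and only if $(K^{-1})_{ij}\le0$ for all $i\ne j$.
2. $Z_{\rm EP}\ge Z$ for every $\mu\in\mathbb R^n$ if and only if $K_{ij}\le0$ for all $i\ne j$.

### 3.3 The Condition on the Sites Is Necessary

**Proposition 3.4.** Let $\psi\in C^3(\mathbb R)$ be concave, and put the site $e^\psi$ on every coordinate. Then $Z_{\rm EP}\le Z$ for all attractive priors, in all dimensions, if and only if $\psi'''$ does not change sign.

**Remark 3.5 (The role of the cavity).** Suppose that an integrable non-Gaussian site $t$ is replaced by a fixed Gaussian function $\hat t$ of equal mass, in the cavity-free manner of DMA. For $n=1$, the error in the evidence is the convolution of $t-\hat t$ with $\mathcal N(0,K)$, evaluated at $\mu$. This function is not identically zero and has integral zero, so it takes both signs. The one-sided bounds therefore depend on adapting the message to the cavity.

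## 4 Applications

The skew condition is checked one likelihood at a time.

| Likelihood | $t(x)$, up to a constant | $\psi'''(x)$ | Skew |
|---|---|---|---|
| Step | $\mathbf 1_{x>\ell}$ | $0$ on the support | right |
| Probit | $\Phi(x)$ | positive (Sampford, 1953) | right |
| Stochastic volatility | $\mathcal N(y;0,e^x)$ | $y^2e^{-x}/2$ | right |
| Poisson, identity link | $x^ye^{-x}\mathbf 1_{x>0}$ | $2y/x^3$ | right |
| Poisson, log link | $\exp(yx-ce^x)$, $c>0$ | $-ce^x$ | left |
| Gaussian or constant | $\exp(hx-\tau x^2/2)$, $\tau\ge0$ | $0$ | both |
| Logistic | $1/(1+e^{-x})$ | changes sign | neither |

### 4.1 Counts and Volatility

Attractive priors include Gaussian random walks, first-order autoregressions with nonnegative coefficient, and proper conditional autoregressions with nonnegative weights on any graph. Corollaries 2.6 and 2.7 therefore apply to Poisson and stochastic-volatility models with these priors, for every data set. In these models the standard EP evidence is a lower bound that is at least as tight as the best Gaussian variational bound.

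### 4.2 Probit Classification

**Corollary 4.1.** Fix $K\succ0$ and labels $y_i\in\{\pm1\}$, and let $t_i(x)=\Phi(y_ix)$. On the standard graph:

1. $Z_{\rm EP}\le Z$ for every $\mu$ if and only if $y_iy_j[(K+I)^{-1}]_{ij}\le0$ for all $i\ne j$.
2. $Z_{\rm EP}\ge Z$ for every $\mu$ if and only if $y_iy_jK_{ij}\le0$ for all $i\ne j$.
3. Two positively correlated points with opposite labels give $Z_{\rm EP}>Z$ for every $\mu$, including $\mu=0$. Independent copies of such a pair make $Z_{\rm EP}/Z$ exponentially large in $n$.

### 4.3 Winners and Rankings

Let $p_0,\dots,p_n$ be independent nondegenerate Gaussian performances. The event that player $j$ wins is an orthant event for the differences $p_j-p_i$. The ranking $p_0>\dots>p_n$ is an orthant event for the consecutive differences. TrueSkill runs EP on the latter within a multi-team match without draws (Herbrich, Minka and Graepel, 2006).

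**Corollary 4.2.** The EP estimate of the probability of a ranking is at least its true probability. The EP estimate $\hat P_j$ of the probability $P_j$ that $j$ wins is at most $P_j$. Hence the total error in the winning probabilities is exactly computable:

$$
\sum_j|P_j-\hat P_j|=1-\sum_j\hat P_j .
$$

### 4.4 Ising Ferromagnets

The same replacement of one variable at a time works for symmetric binary spins.

**Proposition 4.3.** Let $J$ be symmetric, with zero diagonal and nonnegative entries. Then

$$
\log\sum_{\sigma\in\{\pm1\}^n}e^{\sigma^\top J\sigma/2}\ \ge\ n\log2+\max_{\Sigma\succ0,\ \Sigma_{ii}=1}\tfrac12\big\{\operatorname{tr}(J\Sigma)+\log\det\Sigma\big\}.
$$

The right side is the zero-magnetisation EP estimate, also called the expectation-consistent estimate (Opper and Winther, 2005). Proofs for this section are in Appendix B.9.

## 5 Related Work

**Accuracy of Gaussian message passing.** Dehaene and Barthelmé (2015) bound the moment errors of EP for strongly log-concave sites. Herbrich et al. (2026) give a KL bound at a single edge. These results concern the size of an error, whereas ours fix the sign of the error in the evidence. Cunningham, Hennig and Lacoste-Julien (2011) study EP for Gaussian probabilities and observe errors of both signs numerically. The closest work is the cumulant expansion of Opper, Paquet and Winther (2013). Its leading term is a product of two third cumulants and a cubed correlation. That term predicts our signs at weak coupling, and we use it in Proposition 3.4.

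**Bounds for the Bethe approximation.** Sudderth, Wainwright and Willsky (2007) conjectured that the Bethe value is a lower bound for attractive binary models. Ruozzi (2012, 2017) proved this, and a continuous version, using graph covers. The Bethe approximation matches entire marginals and is exact on the standard graph, which is a tree. Those theorems therefore do not control the projection error. Our step that closes a cycle adapts the covering idea.

**Capacity arguments.** Removing one variable at a time from an infimum such as (2) follows Gurvits (2008). Straszak and Vishnoi (2019) use that method for Bethe bounds under real stability. Here the preserved property is the sign of a third derivative.

**Correlation inequalities.** Lemma B.1 uses a higher-order Chebyshev inequality from total positivity (Karlin, 1968). Lemma B.2 uses the four-replica method developed for the Griffiths–Hurst–Sherman (GHS) inequality by Ellis and Monroe (1975) and Ellis, Monroe and Newman (1976). Lemma B.3 combines a transport argument (Cordero-Erausquelin, 2002), a known Stein-kernel bound (see Saumard, 2019), and the Gaussian case of entropy subadditivity (Carlen and Cordero-Erausquelin, 2009).

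## 6 Discussion and Conclusions

**Summary.** For sites with a common direction of skew, the EP evidence is a lower bound under attractive priors and an upper bound under repulsive priors. The lower bound also holds for factorised EP on cyclic graphs. For orthant probabilities, no other covariance gives a bound at all prior means.

**Limitations.** We determine the sign of the error in the evidence, and in general not its size. We prove nothing about the convergence of EP or the iterates of DMA. The upper bound is proved only for the standard graph. Typical classification problems with mixed labels satisfy neither condition of Corollary 4.1, so their error takes both signs as the prior mean varies.

**Future directions.** We do not know whether EP is a lower bound for symmetric boxes under every centred Gaussian, or for Ising ferromagnets in a nonnegative field. Another open question is whether the error has a fixed sign on average when the labels are drawn from a centred probit model.

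## Appendix Overview

**A. Background:** properties of $S_f$, two approximation devices, and the standard graph.

**B. Proofs:** the master theorem (B.1–B.3), Lemma 2.4 and the corollaries (B.4–B.5), the upper bound (B.6), sharpness (B.7–B.8), and the applications (B.9).

## A Background

### A.1 Properties of $S_f$

**(S1)** $S_f\le\log\int f$. Also $S_f$ is monotone in $f$, and $S_{fe^Q}=S_f+\mathbb E_\theta Q$.

**(S2)** If a density $\pi$ has moments $\theta$, then $S_f(\theta)\ge\mathbb E_\pi\log(f/\pi)$. If also $\pi\propto fe^Q$, then equality holds and this $Q$ attains the infimum.

**(S3)** $S$ is additive over factors on disjoint sets of variables.

Properties (S1) and (S3) follow from (2). Property (S2) is Jensen's inequality $\log\int fe^Q\ge\mathbb E_\pi\log(fe^Q/\pi)$, together with $\mathbb E_\pi Q=\mathbb E_\theta Q$.

In particular $S_1=H$, so $C_f$ does not change if we add variables on which $f$ does not depend. A regular aligned factor satisfies $|\log f|\le c(1+|x|^2)$, so $S_f$ is finite.

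*Proof of Lemma 2.3.* Apply (S2) with $\pi=b_a$. This gives $S_{f_a}=\mathbb E_\theta\log(s_a/N_\theta)$, so $C_{f_a}=\mathbb E_\theta\log s_a$. Sum over $a$ and use $\prod_as_a=Z_{\rm EP}N_\theta$. ∎

### A.2 Two Approximation Devices

**Regularisation.** Let $t=e^\psi\mathbf 1_{(\ell,\infty)}$ be right-skewed. Let $\psi''$ be the right derivative of $\psi'$, extended by $-\infty$ on $(-\infty,\ell]$. It is nondecreasing. Fix $x_0>\ell$ and set

$$
\log t^{(k)}(x)=\psi(x_0)+\psi'(x_0)(x-x_0)+\int_{x_0}^x(x-y)\max\{\psi''(y),-k\}\,dy .
$$

Each $t^{(k)}$ is positive and right-skewed, and $t^{(k)}(x)\downarrow t(x)$ for $x\ne\ell$. If $t$ is a site, then $-k\le(\log t^{(k)})''\le0$. In that case $t^{(k)}$ is regular, and it is bounded by the exponential of an affine function that does not depend on $k$.

**Truncation.** Write $S^L_G=S_{G\mathbf 1_{[-L,L]}}$.

**Lemma A.1.** Let $G$ be locally bounded on $\mathbb R$, continuous and positive on $(\ell,\infty)$, and zero elsewhere. Let $\theta=(m,v)$ with $m>\ell$. For all $L$ beyond a threshold depending only on $\theta$ and $\ell$, some density $\pi\propto Ge^Q\mathbf 1_{[-L,L]}$ has moments $\theta$. Moreover $S_G^L(\theta)\uparrow S_G(\theta)\in(-\infty,\infty]$.

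*Proof.* Put $Q_\lambda=\lambda_1(x-m)+\lambda_2((x-m)^2-v)$ and $\Gamma_L(\lambda)=\log\int_{-L}^LGe^{Q_\lambda}$. Then $S^L_G=\inf\Gamma_L$, and $\Gamma_L$ is smooth with positive definite Hessian.

For small $\epsilon>0$ there is a law on $\{m-\epsilon,m+v/\epsilon\}\subset(\ell,\infty)$ with moments $\theta$. Mix two such laws, and take $L$ so large that the four atoms lie in $(-L,L)$. For $\lambda\ne0$, the polynomial $Q_\lambda$ has mean zero under the mixture and cannot vanish at all four atoms. It is therefore positive near one of them.

Hence $\Gamma_L\to\infty$ along every ray, so its sublevel sets are compact. Its minimiser gives $\pi$. If $s=\lim_LS_G^L$ is finite, the nested nonempty compact sets $\{\Gamma_L\le s\}$ have a common point. Monotone convergence at that point gives $S_G\le s$. The reverse inequality is (S1). ∎

### A.3 The Standard Graph

Write $A=K^{-1}$, and let $\tau_i$ be the precision of $s_i$. At a fixed point with moments $\theta$,

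$$
q:=b_0=f_0\prod_{i\ge1}s_i\big/Z_{\rm EP}
$$

is a Gaussian density with precision $A+\operatorname{diag}\tau$ and marginals $q_i=N_{\theta_i}$. For $i\ge1$ we use $b_i$ for the one-variable density $q_it_i/s_i$, which has moments $\theta_i$. Conversely, any $s_1,\dots,s_n$ with these properties define a fixed point.

The cavity $q_i/s_i$ has precision $r_i=1/v_i-\tau_i$. If $r_i\le0$, then $\tau_i>0$. If $r_i>0$, then $v_i\le1/r_i$, because multiplying a Gaussian by a log-concave function cannot increase its variance (Brascamp and Lieb, 1976). So $\tau_i\ge0$ in both cases. It follows that every cavity is proper, with

$$
1/r_i=\Big[\big(A+\textstyle\sum_{j\ne i}\tau_je_je_j^\top\big)^{-1}\Big]_{ii}\in[1/A_{ii},\,K_{ii}]. \tag{3}
$$

## B Proofs

### B.1 The One-Variable Inequality

**Lemma B.1.** Let $t$ be right-skewed with support $(\ell,\infty)$, and let $F$ be right-skewed and positive on $\mathbb R$. Neither need be log-concave. At any $\theta=(m,v)$ with $m>\ell$, and for $0\le u\le u'$,

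$$
S_{F^{u'}t}+S_{F^u}\ \ge\ S_{F^ut}+S_{F^{u'}}. \tag{4}
$$

In particular, $S_{Ft}\ge S_F+C_t$. Both inequalities are reversed if $F$ is instead left-skewed.

*Proof.* Suppose first that $t=e^\psi$ is positive on $\mathbb R$, and write $F=e^\chi$. Fix a large $L$ and put $\Omega(u,w)=S^L_{F^ut^w}(\theta)$. By Lemma A.1 and the implicit function theorem, $\Omega$ and the optimal density $\pi\propto e^{u\chi+w\psi+Q}$ on $[-L,L]$ depend smoothly on $(u,w)$. Also $\partial_u\Omega=\mathbb E_\pi\chi$.

Let $h^\perp$ denote the residual of $h$ after orthogonal projection onto $\operatorname{span}(1,x,x^2)$ in $L^2(\pi)$. The function $\partial_w\log\pi$ equals $\psi$ plus a quadratic. It is orthogonal to $1,x,x^2$, because the mass and moments of $\pi$ are fixed. So $\partial_w\log\pi=\psi^\perp$, and

$$
\partial_w\partial_u\Omega=\mathbb E_\pi[\chi^\perp\psi^\perp].
$$

Consider the $4\times4$ matrix of inner products between $(1,x,x^2,\chi)$ and $(1,x,x^2,\psi)$. Evaluate its determinant once by a Schur complement and once by Andréief's identity, the integral form of Cauchy–Binet. This gives

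$$
\det\mathrm{Gram}(1,x,x^2)\cdot\mathbb E_\pi[\chi^\perp\psi^\perp]
=\frac1{24}\,\mathbb E\Big[\prod_{j<k}(X_j-X_k)^2\;\chi[X_1,\dots,X_4]\;\psi[X_1,\dots,X_4]\Big].
$$

Here the $X_j$ are independent with density $\pi$, and the inner brackets denote third divided differences. These are nonnegative for a function with convex derivative, and nonpositive for one with concave derivative.

Thus $\partial_w\partial_u\Omega\ge0$ if $F$ is right-skewed, and $\partial_w\partial_u\Omega\le0$ if $F$ is left-skewed. Integrating over $[u,u']\times[0,1]$ proves the claim with $S^L$ in place of $S$.

For general $t$, apply this to $t^{(k)}$. On $[-L,L]$, dominated convergence and an exchange of two infima give $S^L_{F^ut^{(k)}}\downarrow S^L_{F^ut}$. Finally let $L\to\infty$ using Lemma A.1. ∎

### B.2 Attractive Couplings Preserve Skew

**Lemma B.2.** Let $f(x,y)$ be a regular aligned factor, with $x\in\mathbb R$ and $y\in\mathbb R^d$. If $F(x)=\int f(x,y)\,dy$ is finite almost everywhere, then it is finite everywhere and right-skewed.

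*Proof.* Absorb the one-variable quadratic terms into the other one-variable terms, and write

$$
\log f=\psi_0(x)+x\,c\cdot y+\sum_{i<j}J_{ij}y_iy_j+\sum_j\psi_j(y_j).
$$

Here $c\ge0$, $J_{ij}\ge0$, and every $\psi_j'$ is convex. The function $Fe^{-\psi_0}$ is a Laplace transform, so it is finite on an interval. That interval must be $\mathbb R$. The third derivative of $\log F-\psi_0$ is the third cumulant $\kappa_3$ of $c\cdot y$ under the density proportional to $f(x,\cdot)$. It suffices to show that $\kappa_3\ge0$.

Take independent copies $y^1,\dots,y^4$ from this density. Make the orthogonal change of variables

$$
\begin{aligned}
\xi^0&=\tfrac12(y^1+y^2+y^3+y^4),&\xi^1&=\tfrac12(y^1+y^2-y^3-y^4),\\
\xi^2&=\tfrac12(y^1-y^2+y^3-y^4),&\xi^3&=\tfrac12(y^1-y^2-y^3+y^4).
\end{aligned}
$$

Multilinearity of cumulants gives $\mathbb E\prod_{k=1}^3(c\cdot\xi^k)=\kappa_3/2$.

Condition on $\xi^0$ and on all $|\xi^k_j|$ with $k\ge1$. Only the signs $\sigma_j^k$ of the $\xi^k_j$ remain random. The linear term depends only on $\xi^0$. By orthogonality, the couplings give the signs the weight

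$$
\exp\Big(\sum_{k=1}^3\sum_{i<j}J_{ij}|\xi_i^k||\xi_j^k|\,\sigma_i^k\sigma_j^k\Big).
$$

The four numbers $y^1_j,\dots,y_j^4$ are the points $\frac12(\xi_j^0+\sum_k\epsilon_k|\xi_j^k|)$ with $\epsilon\in\{\pm1\}^3$ and $\epsilon_1\epsilon_2\epsilon_3=\sigma_j^1\sigma_j^2\sigma_j^3$. Hence $\sum_{p=1}^4\psi_j(y_j^p)$ equals a constant plus $B_j\sigma_j^1\sigma_j^2\sigma_j^3$, where

$$
2B_j=\sum_{\epsilon\in\{\pm1\}^3}\epsilon_1\epsilon_2\epsilon_3\,\psi_j\Big(\tfrac12\big(\xi_j^0+\textstyle\sum_k\epsilon_k|\xi^k_j|\big)\Big).
$$

This is a third difference of $\psi_j$ with nonnegative steps, so $B_j\ge0$.

The conditional weight of the signs is therefore the exponential of a polynomial with nonnegative coefficients. The product $\prod_k(c\cdot\xi^k)$ is also such a polynomial. Expand the exponential. Every monomial has a nonnegative sum over the signs, so the conditional expectation of the product is nonnegative. Hence $\kappa_3\ge0$. ∎

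### B.3 Proof of Theorem 2.5

Regular aligned factors are closed under products, under multiplication by $e^Q$, and under identification of two variables. In (2) we may restrict to $Q$ whose one-variable terms each have $\mathbb E_\theta$-mean zero, and we do so.

**Step 1: joining two factors at one variable.** Let $f(x,y)$ and $g(x,z)$ be regular aligned and share only the scalar $x$. We claim that

$$
S_{fg}\ge S_f+S_g-H(\theta_x), \tag{5}
$$

where each $S$ is taken over the variables of its own factor.

Let $Q=Q_x+Q_y+Q_z$ satisfy $\int fge^Q<\infty$. The functions $F=\int fe^{Q_y}dy$ and $G=\int ge^{Q_z}dz$ are positive, and hence finite almost everywhere. By Lemma B.2 they are right-skewed. Lemma B.1 gives

$$
\log\int fge^Q\ \ge\ S_{FG}(\theta_x)\ \ge\ S_F(\theta_x)+S_G(\theta_x)-H(\theta_x).
$$

By (2), $S_F\ge S_f$ and $S_G\ge S_g$. Taking the infimum over $Q$ proves (5).

**Step 2: closing a cycle.** Let $f(x,x',y)$ be regular aligned, and give the scalars $x$ and $x'$ the same moments $\vartheta$. Put $f^\circ(x,y)=f(x,x,y)$. We claim that

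$$
S_{f^\circ}\ge S_f-H(\vartheta). \tag{6}
$$

Fix $Q(x,y)$ with $I=\int f^\circ e^Q<\infty$. Replace $f$ by $fe^Q$, which leaves $S_f$ unchanged. Let $F(x,x')=\int f\,dy$, so that $I=\int F(x,x)\,dx$.

The function $f$ is log-supermodular: $f(z)f(z')\le f(z\vee z')f(z\wedge z')$. Integrating some coordinates over a product of intervals preserves this property (Karlin and Rinott, 1980). For a log-supermodular function of two variables, undoing an inversion in a pairing of the arguments cannot decrease the product. Hence, for all $x_0,\dots,x_M$,

$$
F(x_M,x_0)\prod_{k=1}^MF(x_{k-1},x_k)\ \le\ \prod_{k=0}^MF(x_k,x_k). \tag{7}
$$

To avoid infinite values in this argument, first restrict $y$ to a cube and then let the cube grow. Integrating $y$ over the unit cube also shows that $F(x_M,x_0)\ge e^R$, where $R=-c(1+x_0^2+x_M^2)$ and $c$ does not depend on $M$.

Form the open chain $f_M=\prod_{k=1}^Mf(x_{k-1},x_k,y_k)$, and give each variable the moments of its original. Repeated use of (5) gives the first inequality below. Property (S1) and (7) give the second:

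$$
MS_f-(M-1)H(\vartheta)\ \le\ S_{f_M}\ \le\ (M+1)\log I-\mathbb E_\theta R .
$$

Divide by $M$ and let $M\to\infty$ to obtain $S_f-H(\vartheta)\le\log I$. Taking the infimum over $Q$ proves (6).

**Step 3: the general case.** Regard $f$ and $g$ as factors on $\mathbb R^n$. By (S3), the factor $f(x)g(x')$ on $\mathbb R^{2n}$ has $S$-value $S_f(\theta)+S_g(\theta)$ at $(\theta,\theta)$. Identify $x_i'$ with $x_i$ for $i=1,\dots,n$, using (6) each time. The result is $S_{fg}\ge S_f+S_g-H(\theta)$, which is the theorem. ∎

### B.4 Gaussian Majorants and Proof of Lemma 2.4

**Lemma B.3.** Take a fixed point of the standard graph, with moments $\theta^*$, and put $\beta_i=\tau_iv_i^*\in[0,1)$. For $\theta_i$ with $m_i>\ell_i$, define

$$
\tilde s_i=s_i\,(N_{\theta_i}/q_i)^{\beta_i}.
$$

This is a Gaussian function of precision $\beta_i/v_i\ge0$. It has two properties.

1. $C_{t_i}(\theta_i)\le\mathbb E_{\theta_i}\log\tilde s_i$.
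2. $\int f_0\prod_i\tilde s_i\le Z_{\rm EP}$. Equality forces $\theta_i=\theta_i^*$ whenever $\tau_i>0$.

*Proof.* Let $\varphi(z)=z-1-\log z$, which is convex and nonnegative.

*Part 1.* Drop the index $i$, and rescale affinely so that $\theta^*=(0,1)$. Then $b=e^{-V}$ on $(\ell,\infty)$, and $V-rx^2/2$ is convex, where $r=1-\beta>0$. Let $\pi$ be a density supplied by Lemma A.1 for $G=t$. We show that

$$
\mathrm{KL}(\pi\|b)\ \ge\ r\,\mathrm{KL}(N_\theta\|q). \tag{8}
$$

Let $T$ be the increasing map that transports $b$ to $\pi$. It is bounded and $C^1$, with $T>\ell$ and $T'>0$. We have

$$
\mathrm{KL}(\pi\|b)=\mathbb E_b[V(T)-V-\log T'],\qquad V(T)-V\ge V'\cdot(T-x)+\tfrac r2(T-x)^2.
$$

Integrate the term containing $V'$ by parts on compact intervals that exhaust $(\ell,\infty)$. The upper boundary term tends to zero. The lower one is $(T-x)b$, whose lower limit is nonnegative. Hence

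$$
\mathrm{KL}(\pi\|b)\ge\tfrac r2\,\mathbb E_b(T-x)^2+\mathbb E_b\varphi(T').
$$

Let $\kappa(x)=b(x)^{-1}\int_x^\infty yb(y)\,dy\ge0$. By Fubini's theorem, $\mathbb E_b\kappa=1$ and $\gamma:=\mathbb E_b[xT]=\mathbb E_b[\kappa T']>0$.

The function $b(1-r\kappa)$ has derivative $-(V'-rx)b$, so it is first nondecreasing and then nonincreasing. Its limits at both ends are nonnegative. Therefore $r\kappa\le1$, and Jensen's inequality gives

$$
\mathbb E_b\varphi(T')\ge r\,\mathbb E_b[\kappa\varphi(T')]\ge r\varphi(\gamma).
$$

Since $\mathbb E_b(T-x)^2=m^2+v+1-2\gamma$, we obtain $\mathrm{KL}(\pi\|b)\ge\frac r2(m^2+v-1-\log\gamma^2)$. Cauchy–Schwarz gives $\gamma^2\le v$, which proves (8).

Now $t=bs/q$, so (S2) and (8) give

$$
S^L_t(\theta)-H(\theta)=\mathbb E_\theta\log s+\mathrm{KL}(N_\theta\|q)-\mathrm{KL}(\pi\|b)\le\mathbb E_\theta\log s+\beta\,\mathrm{KL}(N_\theta\|q).
$$

The right side is $\mathbb E_\theta\log\tilde s$. Let $L\to\infty$.

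*Part 2.* Let $\Sigma$ be the covariance of $q$. Since $A\succ0$, we have $\operatorname{diag}\tau\preceq(1-\epsilon)\Sigma^{-1}$ for some $\epsilon>0$. We claim that every Gaussian $q'$, with marginals $q_i'$, satisfies

$$
\sum_i\beta_i\,\mathrm{KL}(q_i'\|q_i)\le(1-\epsilon)\,\mathrm{KL}(q'\|q). \tag{9}
$$

Let $\delta$ be the difference of the means, let $\Sigma'$ be the covariance of $q'$, and put $W=\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}$. The unit vectors $z_i=\Sigma^{1/2}e_i/\sqrt{v_i^*}$ satisfy $\sum_i\beta_iz_iz_i^\top\preceq(1-\epsilon)I$. Jensen's inequality gives $\varphi(z_i^\top Wz_i)\le z_i^\top\varphi(W)z_i$. Twice the left side of (9) is therefore

$$
\sum_i\tau_i\delta_i^2+\sum_i\beta_i\varphi(z_i^\top Wz_i)\le(1-\epsilon)\big(\delta^\top\Sigma^{-1}\delta+\operatorname{tr}\varphi(W)\big),
$$

which proves (9). Now take $q'\propto f_0\prod_i\tilde s_i$. Then

$$
\begin{aligned}
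\log\frac{\int f_0\prod_i\tilde s_i}{Z_{\rm EP}}
&=-\mathrm{KL}(q'\|q)+\sum_i\beta_i\big[\mathrm{KL}(q'_i\|q_i)-\mathrm{KL}(q'_i\|N_{\theta_i})\big]\\
&\le-\epsilon\,\mathrm{KL}(q'\|q)-\sum_i\beta_i\,\mathrm{KL}(q'_i\|N_{\theta_i}).
\end{aligned}
$$

This proves the inequality and its equality condition. ∎

*Proof of Lemma 2.4.* By Lemma B.3 and (S1), any fixed point satisfies

$$
\mathcal F(\theta)=S_{f_0}(\theta)+\sum_iC_{t_i}(\theta_i)\le S_{f_0\prod_i\tilde s_i}(\theta)\le\log Z_{\rm EP}.
$$

Together with Lemma 2.3, this shows that all fixed points have the same evidence.

For existence, take trial cavity variances $w$ in the box $\prod_i[1/A_{ii},K_{ii}]$. Put $\Lambda_i(\eta)=\log\int t_i\,e^{\eta x-x^2/(2w_i)}dx$, so that $0<\Lambda_i''\le w_i$. Let $\Lambda_i^*$ be its convex conjugate. The function

$$
m\mapsto\tfrac12(m-\mu)^\top A(m-\mu)+\sum_i\big[\Lambda_i^*(m_i)-m_i^2/(2w_i)\big]
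$$

is strongly convex on $\prod_i(\ell_i,\infty)$, and $(\Lambda_i^*)'\to-\infty$ at $\ell_i$. It therefore has a unique interior minimiser, characterised by

$$
m_i=\Lambda_i'(\eta_i),\qquad A(m-\mu)=\alpha,\qquad\alpha_i:=m_i/w_i-\eta_i .
$$

Put $v_i=\Lambda_i''(\eta_i)$ and $\tau_i=1/v_i-1/w_i\ge0$. The Jacobian of $A(m-\mu)-\alpha$ with respect to $\eta$ is $(A+\operatorname{diag}\tau)\operatorname{diag}v$, which is invertible. So $\tau$ is continuous in $w$.

The matrix expression in (3) now defines a continuous map of the box to itself. By Brouwer's theorem it has a fixed point $w$. There, set $s_i\propto\exp(\alpha_ix-\tau_i(x-m_i)^2/2)$. The density $q\propto f_0\prod_is_i$ has marginals $\mathcal N(m_i,v_i)$, and $q_i/s_i\propto e^{\eta_ix-x^2/(2w_i)}$. After scaling each $s_i$, this is an EP fixed point. ∎

### B.5 Proofs of Corollaries 2.6 and 2.7

*Corollary 2.6.* Regularise all sites to obtain regular aligned factors $f_a^{(k)}\ge f_a$. By (S1) and repeated use of Theorem 2.5,

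$$
\mathcal F(\theta)\le H+\sum_aC_{f_a^{(k)}}\le S_{\prod_af_a^{(k)}}\le\log\int\prod_af_a^{(k)} .
$$

The integrands are dominated by the integrable Gaussian $\prod_aG_a$ times the exponential of an affine function. Hence the right side tends to $\log Z$. Lemma 2.3 gives the claim about fixed points. ∎

*Corollary 2.7.* The inequality $Z_{\rm EP}\le Z$ is Corollary 2.6. If some $\ell_i$ is finite, a Gaussian has ELBO equal to $-\infty$. Otherwise, let $\hat p$ have moments $\theta$. Then (S2) gives $\mathbb E_{\hat p}\log(f_0/\hat p)\le S_{f_0}$ and $\mathbb E_\theta\log t_i\le C_{t_i}$. So $\mathrm{ELBO}(\hat p)\le\mathcal F(\theta)\le\log Z_{\rm EP}$.

By Theorem 2.5, splitting $f_0$ cannot increase $\mathcal F(\theta)$. The last claim follows from Lemmas 2.3 and 2.4. ∎

### B.6 Proof of Theorem 3.1

**Lemma B.4.** Let $X\sim\mathcal N(0,K)$ with $K\succ0$ and $K_{ij}\le0$ for $i\ne j$. Let the $t_i$ be right-skewed sites. Then every third partial derivative of $x\mapsto\log\mathbb E\prod_it_i(x_i+X_i)$ is nonnegative.

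*Proof.* The function is smooth, and nonnegativity of third differences survives pointwise limits. By regularisation, mollification of the $\psi_i$ and dominated convergence, we may therefore assume that each $\psi_i$ is smooth on $\mathbb R$, with $\psi_i''\le0$ and $\psi_i'''\ge0$ both bounded.

Put $\Psi(x)=\sum_i\psi_i(x_i)$ and $u(r,x)=\log\mathbb E\,e^{\Psi(x+\sqrt rX)}$ for $r\in[0,1]$.

*Bounded derivatives.* Tilt the law of $X$ by $e^{\Psi(x+\sqrt rX)}$. Under the tilted law, $\nabla^2u=\mathbb E\nabla^2\Psi+\operatorname{Cov}(\nabla\Psi)$. Similarly, $\nabla^3u$ is a sum of $\mathbb E\nabla^3\Psi$, covariances of $\nabla^2\Psi$ with $\nabla\Psi$, and third central moments of $\nabla\Psi$. The tilted law is strongly log-concave uniformly in $(r,x)$, so Lipschitz functions have uniformly bounded central moments. Hence $\nabla^2u$ and $\nabla^3u$ are bounded.

*Evolution equations.* We have $\partial_ru=\frac12\operatorname{tr}(K\nabla^2u)+\frac12\nabla u^\top K\nabla u$. Define

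$$
\mathcal L=\tfrac12\operatorname{tr}(K\nabla^2)+(K\nabla u)\cdot\nabla,\qquad M=(\nabla^2u)K,\qquad U_{ijk}=\partial_i\partial_j\partial_ku .
$$

Differentiation gives

$$
(\partial_r-\mathcal L)M=M^2,\qquad
(\partial_r-\mathcal L)U_{ijk}=\sum_l\big(M_{il}U_{ljk}+M_{jl}U_{ilk}+M_{kl}U_{ijl}\big).
$$

*A positivity principle.* Suppose finitely many bounded classical solutions $w_p$ satisfy $(\partial_r-\mathcal L)w_p=a_pw_p+h_p$ and $w_p(0,\cdot)\ge0$. Suppose also that $a_p$ and $h_p$ are bounded, and that $h_p\ge-c\,\nu(r)$, where $\nu(r)=\max_p\sup_x\max\{-w_p(r,x),0\}$. The drift of $\mathcal L$ is Lipschitz, so the Feynman–Kac formula gives $\nu(r)\le c'\int_0^r\nu$. By Gronwall's lemma, every $w_p$ is nonnegative.

Apply this first to the entries $M_{ij}$ with $i\ne j$. Initially $M_{ij}=\psi_i''K_{ij}\ge0$. Take $a_{ij}=M_{ii}+M_{jj}$ and $h_{ij}=\sum_{l\ne i,j}M_{il}M_{lj}$. Since $M$ is bounded, $h_{ij}\ge-c\,\nu$. Thus the off-diagonal entries of $M$ stay nonnegative.

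Apply it next to the $U_{ijk}$, which are initially nonnegative. Take $a_{ijk}=M_{ii}+M_{jj}+M_{kk}$. The remaining terms are entries of $U$ with bounded nonnegative coefficients. Hence $U_{ijk}(1,\cdot)\ge0$. ∎

*Proof of Theorem 3.1.* Fix an EP fixed point. We replace $t_1,\dots,t_n$ in turn by the functions $\tilde s_i$ of Lemma B.3, choosing $\theta_i$ at step $i$. Let $Z_i$ be the integral after $i$ replacements, so that $Z_0=Z$. Each $\tilde s_j$ has nonnegative precision, so it is again a right-skewed site.

At step $i$, integrate out every variable except $x_i$ and write $Z_{i-1}=\int Ft_i$. Under the prior, conditionally on $x_i=x$, the other variables have means and covariances

$$
\mu_j+\frac{K_{ji}}{K_{ii}}(x-\mu_i),\qquad K_{jk}-\frac{K_{ji}K_{ik}}{K_{ii}} .
$$

The conditional covariance has nonpositive off-diagonal entries. Every conditional mean is affine in $x$ with nonpositive slope. Now $F$ is the Gaussian marginal of $x_i$ times the conditional expectation of the other sites. Lemma B.4 therefore gives $(\log F)'''\le0$, so $F$ is left-skewed.

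Let $\theta_i$ be the moments of the density $Ft_i/Z_{i-1}$. Using in order (S2), the reversed form of Lemma B.1, Lemma B.3(1) and (S1), we get

$$
\log Z_{i-1}=S_{Ft_i}(\theta_i)\le S_F(\theta_i)+C_{t_i}(\theta_i)\le S_{F\tilde s_i}(\theta_i)\le\log Z_i. \tag{10}
$$

Thus $Z\le Z_n$, and $Z_n\le Z_{\rm EP}$ by Lemma B.3(2). ∎

### B.7 Proofs of Proposition 3.2 and Theorem 3.3

*Proof of Proposition 3.2.* Let $t$ be the step, and take a fixed point with moments $\theta^*$. Integrating out $x_2$ gives $Z=\int Ft$, where $F(x)=\mathcal N(x;\mu_1,K_{11})\Phi(cx+d)$ and $c$ has the sign of $K_{12}$. Put $\chi=\log F$. This function grows at most quadratically. Since $(\log\Phi)'''>0$ (Sampford, 1953), $\chi'''$ has the strict sign of $c$.

By Lemma B.1, the function $D(u)=S_{F^ut}(\theta_1^*)-S_{F^u}(\theta_1^*)$ is monotone on $[0,1]$. At $u=0$ the two infima are attained at $Q=\log(q_1/s_1)$ and $Q=\log q_1$. Both have negative leading coefficient, so the objectives are smooth in $(u,Q)$ nearby. The implicit function theorem gives

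$$
D'(0)=\int(b_1-q_1)\chi .
$$

The function $b_1-q_1$ is negative for $x<0$. For $x>0$ it has the sign of the quadratic $-\log s_1$. So it changes sign at most three times. It is orthogonal to $1,x,x^2$, so it changes sign exactly three times, say at $z_1<z_2<z_3$. In particular $\log s_1$ has degree two, so $\tau_1>0$. Subtracting the quadratic that interpolates $\chi$ at these points gives

$$
D'(0)=\int(b_1-q_1)(x)\prod_{j=1}^3(x-z_j)\;\chi[z_1,z_2,z_3,x]\,dx .
$$

This has the strict sign of $c$. By monotonicity, so does

$$
D(1)-D(0)=S_{Ft}(\theta^*_1)-S_F(\theta^*_1)-C_t(\theta^*_1). \tag{11}
$$

Suppose $K_{12}<0$. If $Z=Z_{\rm EP}$, then every inequality in the proof of Theorem 3.1 is an equality. Lemma B.3(2) then forces $\theta_1=\theta_1^*$. But (11) makes the first inequality in (10) strict at that point, a contradiction. Hence $Z<Z_{\rm EP}$.

Suppose $K_{12}>0$. By (11), $\log Z>S_F(\theta_1^*)+C_t(\theta^*_1)$. Take any $Q(x_1)$ with $\mathbb E_{\theta^*}Q=0$ and $\int Fe^Q<\infty$. Then $G(x_2)=\int f_0e^Qdx_1$ is the exponential of a quadratic, so (S1) gives

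$$
\log\int Fe^Q=\log\int Gt\ge S_{Gt}(\theta_2^*)=S_G(\theta_2^*)+C_t(\theta^*_2)\ge S_{f_0}(\theta^*)+C_t(\theta_2^*).
$$

Taking the infimum over $Q$ gives $\log Z>\mathcal F(\theta^*)=\log Z_{\rm EP}$. ∎

*Proof of Theorem 3.3.* Sufficiency is Corollary 2.6 and Theorem 3.1. For necessity, relabel so that the offending pair is $(1,2)$.

*Suppose $A_{12}>0$.* Choose $\mu$ with $A\mu=(0,0,-R,\dots,-R)$. Multiplying $f_0$ by a constant multiplies both $Z$ and $Z_{\rm EP}$ by that constant. We may therefore take

$$
f_0(x)=R^{n-2}\exp\Big(-\tfrac12x^\top Ax-R\sum_{k>2}x_k\Big).
$$

Let primes refer to the two-variable orthant model with $f_0'=\exp(-\frac12\sum_{i,j\le2}A_{ij}x_ix_j)$. Its off-diagonal covariance is negative, so $Z'<Z'_{\rm EP}$ by Proposition 3.2. Substituting $x_k=y_k/R$ for $k>2$ and using dominated convergence gives $Z\to Z'$ as $R\to\infty$.

Let $q'$ be the Gaussian at a fixed point of the two-variable model. Let $\theta$ be the moments of $\pi=q'\otimes\mathcal N(1/R,1/R^2)^{\otimes(n-2)}$. Apply (S2) to $f_0$ with this $\pi$. For each $k>2$, apply (S2) to $t_k$ with the exponential density of rate $R$, whose entropy is $1-\log R$.

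Each coordinate $k>2$ then contributes $\log R-1+(1-\log R)=0$ to the resulting lower bound on $\mathcal F(\theta)$, apart from quadratic terms of size $O(1/R)$. By Lemma 2.4,

$$
\log Z_{\rm EP}\ge\mathcal F(\theta)\ge\log Z'_{\rm EP}-O(1/R).
$$

Hence $Z_{\rm EP}>Z$ for large $R$.

*Suppose $K_{12}>0$.* Take $\mu=(0,0,R,\dots,R)$. Now let primes refer to the orthant model for the marginal $f_0'$ of $(x_1,x_2)$. Then $Z\to Z'$ as $R\to\infty$, and $Z'>Z'_{\rm EP}$ by Proposition 3.2.

Restricting $Q$ to the first two coordinates gives $S_{f_0}(\theta)\le S_{f_0'}(\theta_1,\theta_2)$. Also $C_{t_k}\le0$, because $t_k\le1$. At a fixed point, therefore,

$$
\log Z_{\rm EP}=\mathcal F(\theta)\le\mathcal F'(\theta_1,\theta_2)\le\log Z'_{\rm EP}.
$$

Hence $Z_{\rm EP}<Z$ for large $R$. ∎

### B.8 Proof of Proposition 3.4

If $\psi'''$ has one sign, apply Corollary 2.6, after a reflection if necessary.

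Otherwise choose $u_1,u_2$ with $\psi'''(u_1)\psi'''(u_2)<0$. Let $t=e^\psi$ and $\psi_w=\log(t*\mathcal N(0,w))$. The function $t$ is positive, is $C^3$, and grows at most exponentially. So $\psi_w\to\psi$ locally in $C^3$ as $w\downarrow0$.

The density $b_i\propto t\,\mathcal N(u_i,w)$ has variance $v_i=w+w^2\psi_w''(u_i)$ and third cumulant $w^3\psi_w'''(u_i)$. Fix $w$ so small that $v_i>w/2$ and the skewnesses $\gamma_1,\gamma_2$ have opposite signs. Let $q_i$ be the Gaussian with the moments of $b_i$, and put $s_i=tq_i/b_i$. This is a Gaussian function of precision $\tau_i=1/v_i-1/w<1/(2v_i)$. Consequently $h_i=t/s_i=b_i/q_i$ lies in $L^2(q_i)$.

Let $q$ be the bivariate Gaussian with marginals $q_i$ and correlation $\rho$, and put $f_0\propto q/(s_1s_2)$. For small $\rho>0$ this is a proper attractive prior, and $(s_1,s_2)$ defines a fixed point. The first four Hermite moments of the standardised $b_i$ are $1,0,0,\gamma_i$. Mehler's formula gives

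$$
Z/Z_{\rm EP}=\mathbb E_q[h_1h_2]=1+\tfrac16\gamma_1\gamma_2\rho^3+O(\rho^4).
$$

This is less than one for small $\rho>0$. ∎

### B.9 Proofs for Section 4

*Proof of Corollary 4.1.* Let $Y=\operatorname{diag}y$ and $z=Y(x+\varepsilon)$, with $\varepsilon$ standard normal and independent of $x$. Then $Z$ is the orthant probability of $z\sim\mathcal N(Y\mu,Y(K+I)Y)$.

Take a fixed point $(s_i)$ of this orthant model, and put $\bar s_i(x)=\mathbb E\,s_i(y_i(x+\varepsilon_i))$. The joint cavity of $(x_i,z_i)$ is Gaussian. Multiplying it by $\mathbf 1_{z_i>0}$ or by $s_i(z_i)$ gives the same mass and the same first two moments of $z_i$. Given $z_i$, the variable $x_i$ has affine mean and constant variance, so its first two moments agree as well.

The two $x_i$-marginals are the cavity of $x_i$ times $\Phi(y_ix_i)$ and times $\bar s_i$, respectively. Thus $(\bar s_i)$ is a fixed point of the probit model with the same evidence. Apply Lemma 2.4, Theorem 3.3 and Proposition 3.2. For independent copies, both $Z$ and $Z_{\rm EP}$ multiply. ∎

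*Proof of Corollary 4.2.* Let $\sigma_i^2$ be the variance of $p_i$. Neighbouring consecutive differences have covariance $-\sigma_i^2$, where $p_i$ is the shared performance. Other pairs are uncorrelated. Theorem 3.1 therefore applies to rankings.

The differences $p_j-p_i$ for $i\ne j$ have covariance $\operatorname{diag}(\sigma_i^2)_{i\ne j}+\sigma_j^2\mathbf 1\mathbf 1^\top$. By the Sherman–Morrison formula, its inverse has negative off-diagonal entries. Corollary 2.6 gives $\hat P_j\le P_j$. The identity follows from $\sum_jP_j=1$. ∎

*Proof of Proposition 4.3.* We use the GHS inequality (Griffiths, Hurst and Sherman, 1970): in an Ising model with nonnegative pair couplings and nonnegative fields, all third derivatives of the log partition function with respect to the fields are nonpositive.

Replace the spins in turn by real variables with weights $2(2\pi e)^{-1/2}e^{\lambda_i(x^2-1)}dx$. Let $Z_i$ be the total mass after $i$ replacements, and suppose that $Z_{i-1}<\infty$. The precision matrix of the real variables is then positive definite with nonpositive off-diagonal entries, so its inverse is entrywise nonnegative.

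Hold coordinate $i$ at a real value $x$, and integrate or sum over the others. The result $F(x)$ is a constant times $e^{cx^2}$ times the partition function of a ferromagnet with fields $xh_j$, where $h_j\ge0$. Thus $F$ is even, and $(\log F)'$ is concave on $[0,\infty)$ by GHS.

Since $(\log F)'(0)=0$, the ratio $(\log F)'(x)/x$ is nonincreasing for $x>0$. So $\log F$ is concave in $x^2$, and $F(x)\le F(1)e^{\omega(x^2-1)}$ for some $\omega$. The choice $\lambda_i=-\omega-\frac12$ gives $Z_i\le2F(1)=Z_{i-1}$.

Finally, apply Jensen's inequality to $Z_n$ with the density $\mathcal N(0,\Sigma)$. Because $\Sigma_{ii}=1$, the terms in $\lambda_i$ vanish, and

$$
\log Z_0\ge\log Z_n\ge n\log2+\tfrac12\operatorname{tr}(J\Sigma)+\tfrac12\log\det\Sigma .\qquad∎
$$
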